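# Standard errors from Fréchet derivatives in partial least squares regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fréchet derivative of partial least squares is used as a condition number and for computing standard errors. Both uses rest on a Taylor expansion for small noise. We study them without that restriction, for a fixed design, Gaussian errors of known variance, and a number of components $k$ chosen in advance. For a regression coefficient or a prediction we prove a Berry–Esseen bound, centred at the median of the estimator. The hypothesis is that a number computed from the data is small with non-negligible probability. The constant is independent of the dimensions, the singular values and $k$. Under this hypothesis the linearized variance is, to leading order, between one and two times the correct value. The factor two occurs, and an explicit correction removes the excess. Under a similar hypothesis we obtain intervals for the true coefficient, given a bound on the norm of the coefficient vector. Finally, with no smallness hypothesis, the Frobenius norms of the terms of the derivative bound the sampling error of the whole solution in probability, with absolute constants.

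*MSC:* 62J05, 65F10, 60F05

*Keywords:* Partial least squares; Golub–Kahan bidiagonalization; Fréchet derivative; Confidence interval; Berry–Esseen bound; Condition number

## 1. Introduction

Partial least squares (PLS) [1] fits a linear model in a Krylov subspace generated by the data, and can be computed by Golub–Kahan (GK) bidiagonalization [2]. Let $X\in\mathbb R^{m\times n}$ be fixed, and let
$$y=\mu+\sigma\xi,\qquad \xi\sim N(0,I_m). \tag{1}$$
After $k$ steps PLS returns coefficients $\beta_k=H_k(y)$ and a fit $y_k=X\beta_k=F_k(y)$. Since the subspace depends on $y$, both functions are non-linear, and the formulas of linear regression do not give their sampling error.

The usual remedy is to linearize. Eldén [3] computes the Fréchet derivatives $J^F$ and $J^H$ from the GK factorization and interprets the derivative as a condition number. In [4–7] the covariance of $\beta_k$ is estimated by $\sigma^2J^H(J^H)^T$. Thus a coefficient or a prediction $T=x^T\beta_k$ is given the standard error
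$$s_{\rm lin}=\sigma\|(J^H)^Tx\|. \tag{2}$$

It is not obvious that these numbers are meaningful in the problems for which PLS is intended. There the noise exceeds the signal in most singular directions, so it is not a small perturbation. Moreover the derivatives have no bound that is uniform in $X$, and in infinite dimensions the iterates are discontinuous functions of $y$ [8].

The classical justification of (2) keeps $n$ and $k$ fixed [9]. In high dimensions, a central limit theorem is known for one component and a random design [10], and a test for the whole slope in functional PLS is given in [11]. The non-asymptotic results in [12–14] bound the size of the error but do not give its distribution. We know of no distribution theory for a single coefficient in which the design is arbitrary and both $n$ and $k$ may grow.

Our main result, Theorem 4, provides one. We define a number $\Delta$, computed from $X,y,x,k$ and $\sigma$, and a corrected standard error $s_{\rm cor}\le s_{\rm lin}$. If $\Delta\le\delta$ with probability at least $\delta$, then
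$$\sup_z\big|\mathbb P\big(T-\operatorname{med}T\le z\,s_{\rm cor}\big)-\Phi(z)\big|\le C\delta\log^{3/2}(1/\delta),$$
where $C$ is an absolute constant. Under the same hypothesis $s_{\rm lin}/s_{\rm cor}$ is close to a non-random number in $[1,\sqrt2]$. So the intervals in use are asymptotically conservative, but need not be exact. Since $\Delta$ is observed, the theorem also gives a guarantee that requires no assumption on $\mu$. In an ill-conditioned example with $m=n$, it applies to every $x$ whenever $k=o(n/\log n)$.

A standard error describes variability and not bias, which is why $T$ is centred at its median. Theorem 5 accounts for the bias. Under a similar hypothesis, and given $\mu=X\beta$ with a known bound on $\|\beta\|$, it yields an interval for $x^T\beta$. Theorem 7 needs no smallness hypothesis. It shows that derivatives at the observed $y$ bound, in probability, the change in $y_k$ and $\beta_k$ when the experiment is repeated. Throughout, $\sigma$ is known and $k$ and $x$ are non-random. We do not evaluate the absolute constants.

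Several ideas are borrowed. That a first order variance estimate counts quadratic terms twice is known from [15,16]. Repeated use of the Poincaré inequality is the method of higher order concentration [17], and the divergence correction in Theorem 5 follows [18]. The new ingredients are the estimates for PLS in Lemmas 2 and 6. They show that the relevant derivatives are controlled by slowly varying quantities, with constants that do not involve $k$.

In Section 2 we write PLS as a filter and differentiate it. The perturbation estimates are derived in Section 3.1, and the three theorems are proved in Sections 3.2–3.4. Section 4 contains three analytic examples. Two probabilistic inequalities are proved in the appendices.

### 1.1. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the maximum norm. The componentwise product is $u\circ v$, and $f'$ is the Jacobian of $f$ with respect to $y$. For a random vector or matrix, $\|Z\|_{L^q}=(\mathbb E\|Z\|_F^q)^{1/q}$. The standard normal distribution function is $\Phi$. Outside Section 4, the positive constants $C$ and $c_0$ and those implied by $O(\cdot)$ are absolute. They may change from line to line.

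## 2. Partial least squares regression

Let $\lambda_1,\dots,\lambda_r$ be the squared non-zero singular values of $X$. We assume that $k\ge1$ and that more than $k$ of the $\lambda_i$ are distinct, since otherwise $\beta_k$ is the least squares solution. Started with $X^Ty$, the GK recursion gives
$$XV_k=U_kB_k,\qquad X^TU_k=V_kB_k^T+\gamma_kv_{k+1}e_k^T, \tag{3}$$
where $U_k$ and $V_k$ have orthonormal columns and $B_k$ is bidiagonal [3]. Then
$$\beta_k=V_kB_k^{-1}U_k^Ty,\qquad y_k=U_kU_k^Ty,$$
and $v_{k+1}$ is parallel to $X^T(y-y_k)$. The range of $U_k$ consists of the vectors $w(XX^T)y$, where $w$ is a polynomial of degree at most $k$ with $w(0)=0$.

### 2.1. PLS as a filter

PLS commutes with orthogonal changes of basis and ignores the part of $y$ outside the range of $X$. We may therefore work in the singular vector bases, where $X=\operatorname{diag}(\sqrt{\lambda_i})$ and $y\in\mathbb R^r$. Let $\mathcal W$ be the $k$-dimensional space of vectors $(w(\lambda_i))_{i\le r}$ with $w$ as above, and put
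$$\tau(y)=\min_{0\ne w\in\mathcal W}\frac{\|w\circ y\|}{\|w\|_\infty}. \tag{4}$$
This is a minimum of 1-Lipschitz functions, so it is 1-Lipschitz. It is positive almost surely.

Let $Y=\operatorname{diag}(y)$. Where $\tau>0$ we have $U:=U_k=YP$ for an $r\times k$ matrix $P$ whose columns form a basis of $\mathcal W$. We define
$$\Pi=UU^T,\qquad a=PU^Ty,\qquad R_i=1-a_i,\qquad \eta=\max_i\|P^Te_i\|=1/\tau .$$
Thus $y_k=a\circ y$. The $a_i$ are the filter factors of PLS, and $R_i=\mathcal R(\lambda_i)$, where $\mathcal R$ is the residual polynomial, $\mathcal R(0)=1$. None of the quantities we use changes if $P$ is multiplied on the right by an orthogonal matrix.

**Lemma 1.** *Let $\tau(y)>0$, and let a dot denote differentiation in the direction $h$. Then $P$ can be chosen so that*
$$\dot P=-PS,\quad S=P^T\operatorname{diag}(h)U,\qquad\text{and}\qquad \dot a=2PU^T(R\circ h).$$
*Consequently*
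$$J^F=\operatorname{diag}(a)+2\Pi\operatorname{diag}(R),\qquad J^H=X^{-1}J^F. \tag{5}$$

**Proof.** The matrix $S$ is symmetric, and the Gram matrix of $\operatorname{diag}(y+\epsilon h)P$ is $I+2\epsilon S+O(\epsilon^2)$. Multiplying $P$ by its inverse square root gives $\dot P$. Since $a=PP^T(y\circ y)$,
$$\dot a=-2PP^T(h\circ y\circ a)+2PP^T(h\circ y)=2PU^T(R\circ h).$$
Now (5) follows from $y_k=a\circ y$. □

Expressions equivalent to (5) are known [7,19]. Since $I-J^F=(I-2\Pi)\operatorname{diag}(R)$, we have $\|I-J^F\|=\|R\|_\infty$. For $k=1$, $X=\operatorname{diag}(1,\epsilon)$ and $y=(\epsilon^2,1)^T$, this is about $1/(2\epsilon^2)$. A global Lipschitz constant therefore cannot give bounds that are uniform in $X$.

## 3. Standard errors from the Fréchet derivatives

Put $c=(X^+)^Tx$, expressed in the left singular vector basis, and assume $c\ne0$. Then $T=x^T\beta_k=c^Ty_k$. By (5),
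$$\nabla T=\ell+2\,b\circ y,\qquad \ell=c\circ a,\quad b=R\circ p,\quad p=PU^Tc, \tag{6}$$
and $s_{\rm lin}=\sigma\|\nabla T\|$. The corrected standard error is defined by
$$s_{\rm cor}^2=\big(\sigma^2\|\nabla T\|^2-2\sigma^4\|b\|^2\big)_+ . \tag{7}$$
To measure the remaining non-linearity we put
$$\Lambda=\max(1,\|R\|_\infty),\qquad N=\|\operatorname{diag}(c)P\|_F+\eta\|U^Tc\|,\qquad \Gamma=\Lambda(1+\sigma\|P\|)N,$$
and
$$\Delta=\sigma\Big(\eta+\frac{\Gamma}{\|\nabla T\|}\Big). \tag{8}$$
Here $\Gamma>0$, and $\Delta=\infty$ if $\nabla T=0$. Once the data are in the singular vector bases, (7) and (8) cost $O(rk^2)$ operations.

PLS is homogeneous in $y$, so we take $\sigma=1$ in all proofs and in Lemmas 2, 3 and 6.

### 3.1. Perturbation theory

The first lemma says that $\Gamma$ controls the derivatives of $\ell$ and $b$, and that $\Gamma$ itself varies slowly when $\eta$ is small.

**Lemma 2.** *Almost everywhere on $\{\tau>0\}$ we have $\|\nabla\log\Gamma\|\le5\eta$, and*
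$$\max\big(\|\ell'\|_F,\ \|b'\|_F,\ \|Yb'\|_F,\ \|b\|_\infty\big)\le4\Gamma .$$

**Proof.** Let $\|h\|=1$. Then $\|S\|\le\|\operatorname{diag}(h)P\|_F\le\eta$. By Lemma 1, the logarithms of $\eta$, $\|P\|$ and $\|\operatorname{diag}(c)P\|_F$ change at rate at most $\eta$. The derivative of $U^Tc$ is $P^T(h\circ c)-SU^Tc$, which has norm at most $N$. Hence $|\dot N|\le2\eta N$. Also $|\dot R_i|\le2\eta\Lambda$. These bounds give the first assertion.

Next, $\ell'=2\operatorname{diag}(c)PU^T\operatorname{diag}(R)$, so $\|\ell'\|_F\le2\Lambda N$. Differentiating $p=PP^T(y\circ c)$ and using $Yp=\Pi c$, we get $p'=PP^T\operatorname{diag}(c-2\Pi c)$. Therefore
$$b'=-2\operatorname{diag}(p)PU^T\operatorname{diag}(R)+\operatorname{diag}(R)P\,P^T\operatorname{diag}(c-2\Pi c).$$
We have
$$\|\operatorname{diag}(p)P\|_F\le\eta\|p\|\le\|P\|N,\qquad \|P^T\operatorname{diag}(c-2\Pi c)\|_F\le2N,$$
so $\|b'\|_F\le4\Lambda\|P\|N$. Multiplication by $Y$ replaces $p$ by $\Pi c$ in the first term and the leading $P$ by $U$ in the second. This gives $\|Yb'\|_F\le4\Lambda N$. Finally, $|b_i|\le\Lambda\eta\|U^Tc\|\le\Lambda N$. □

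The bounds are in the Frobenius norm and contain no factor $\sqrt k$. This is what will make the results uniform in $k$.

### 3.2. The distribution of $x^T\beta_k$

We use the following facts about a standard Gaussian vector $\xi$. In the first and third, the functions are locally Lipschitz and the right hand sides are assumed finite.

- **(G1)** $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$, and $\|f-\mathbb Ef\|_{L^q}\le C\sqrt q\,\|\nabla f\|_{L^q}$ for $q\ge2$ [20,21].
- **(G2)** An $L$-Lipschitz function exceeds its mean, or its median, by $Lu$ with probability at most $e^{-u^2/2}$ [20].
- **(G3)** For a vector field $h$, $\mathbb E(\xi^Th-\operatorname{div}h)^2\le\mathbb E\|h\|^2+\mathbb E\|h'\|_F^2$ [22].
- **(G4)** Suppose that $\mathbb EZ=0$, $\operatorname{Var}Z=s^2>0$, and $\mathbb E[Z\varphi(Z)]=\mathbb E[K\varphi'(Z)]$ for all Lipschitz $\varphi$. Then $\sup_z|\mathbb P(Z\le sz)-\Phi(z)|\le2s^{-2}\sqrt{\operatorname{Var}K}$ [23].

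Lemma 2 is useful only away from the singular set $\{\tau=0\}$, so we need a localized form of (G1). Let $\delta$ be smaller than a suitable absolute constant, and put $q=3\log(1/\delta)$. By a *cut-off* we mean a locally Lipschitz function $\zeta:\mathbb R^r\to[0,1]$ with
$$\mathbb P(\zeta<1)\le C\delta^2,\qquad \|\nabla\zeta\|_{L^q}\le C\delta .$$
The constant grows with each use of the next lemma, which is applied at most four times in succession.

**Lemma 3.** *Let $\zeta$ be a cut-off, and let $f$ be vector valued and locally Lipschitz near the support of $\zeta$. Suppose that $\|\zeta f'\|_{L^q}\le A$, where $A>0$. Then there are a point $y^\circ$ with $\zeta(y^\circ)>0$ and a cut-off $\tilde\zeta\le\zeta$ such that, with $f^\circ=f(y^\circ)$,*
$$\|\tilde\zeta\,(f-f^\circ)\|_{L^q}\le C\sqrt q\,A,\qquad \|f-f^\circ\|\le A/\delta\ \text{ on }\{\tilde\zeta>0\}.$$

The proof is in Appendix A. We can now determine the distribution of $T$.

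**Theorem 4.** *Assume (1), let $M$ be a median of $T$, let $0<\delta\le\frac12$, and put $\varepsilon=C\delta\log^{3/2}(1/\delta)$.*

*(a) If $\mathbb P(\Delta\le\delta)\ge\delta$, there is a non-random $\theta\in[1,\sqrt2]$ such that, for all real $z$,*
$$\big|\mathbb P(T-M\le z\,s_{\rm cor})-\Phi(z)\big|\le\varepsilon,\qquad \big|\mathbb P(T-M\le z\,s_{\rm lin})-\Phi(\theta z)\big|\le\varepsilon .$$

*(b) Without that hypothesis, for all $z\ge0$,*
$$\mathbb P\big(\Delta\le\delta\ \text{ and }\ |T-M|>z\,s_{\rm cor}\big)\le2(1-\Phi(z))+2\varepsilon .$$

**Proof.** Part (b) follows from (a) if $\mathbb P(\Delta\le\delta)\ge\delta$, and is trivial otherwise. In (a) we may assume that $\delta$ is small, by enlarging $C$.

*Localization.* The hypothesis gives $\mathbb P(\tau\ge1/\delta)\ge\delta$. By (G2) the median of $\tau$ is at least $1/\delta-\sqrt{2\log(1/\delta)}$, and so $\mathbb P(\tau<1/(2\delta))\le\delta^2$. Hence
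$$\zeta=\min\big(1,(4\delta\tau-1)_+\big)$$
is a cut-off, and $\eta\le4\delta$ on its support. By Lemma 2 we may apply Lemma 3 to $\log\Gamma$ with $A=20\delta$. We obtain a number $\Gamma_0>0$ and a new cut-off, again called $\zeta$, such that
$$\Gamma_0/C\le\Gamma\le C\Gamma_0\quad\text{on }\{\zeta>0\}. \tag{9}$$

*Expansion.* We apply Lemma 3 three more times, renaming the cut-off each time. First take $f=b$. By Lemma 2 and (9) there is a non-random vector $b^\circ$ with
$$\|\zeta(b-b^\circ)\|_{L^q}\le C\sqrt q\,\Gamma_0,\qquad \|b^\circ\|_\infty\le C\Gamma_0. \tag{10}$$
Next take $f=\nabla T-2b^\circ\circ\xi$. By (6),
$$f'=\ell'+2Yb'+2\operatorname{diag}(b-b^\circ),$$
so $\|\zeta f'\|_{L^q}\le C\sqrt q\,\Gamma_0$. Hence there is a non-random vector $g$ with
$$\|\zeta(\nabla T-g-2b^\circ\circ\xi)\|_{L^q}\le Cq\,\Gamma_0. \tag{11}$$
The vector in parentheses is the gradient of $T-Z$, where
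$$Z=\sum_i\big(g_i\xi_i+b_i^\circ(\xi_i^2-1)\big).$$
Taking $f=T-Z$, we get a number $M_0$ with
$$\|\zeta(T-M_0-Z)\|_{L^q}\le Cq^{3/2}\Gamma_0. \tag{12}$$

*The standard errors.* Put
$$s^2=\operatorname{Var}Z=\|g\|^2+2\|b^\circ\|^2,\qquad s_+^2=\mathbb E\|\nabla Z\|^2=\|g\|^2+4\|b^\circ\|^2 .$$
Then $s\le s_+\le\sqrt2\,s$. By (10), the function $\|\nabla Z\|$ is $C\Gamma_0$-Lipschitz. Its mean is therefore $s_++O(\Gamma_0)$ by (G1). We apply (G2) to it, and Markov's inequality to (10)–(12). Outside an event of probability $C\delta^2$ we then have $\zeta=1$ and
$$T=M_0+Z+O(q^{3/2}\Gamma_0),\quad \|\nabla T\|=s_++O(q\Gamma_0),\quad \|b\|=\|b^\circ\|+O(q\Gamma_0). \tag{13}$$

Since $C\delta^2<\delta$, there is a point at which (9), (13) and $\Delta\le\delta$ all hold. At that point $\Gamma_0\le C\delta(s_++q\Gamma_0)$. This is an inequality between non-random numbers, and it implies
$$\Gamma_0\le C\delta s. \tag{14}$$
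With $\theta=s_+/s$, the relations (13) become
$$T=M_0+Z+O(q^{3/2}\delta s),\quad s_{\rm lin}=\theta s\,(1+O(q\delta)),\quad s_{\rm cor}=s\,(1+O(q\delta)). \tag{15}$$

*Normality.* Gaussian integration by parts shows that (G4) applies to $Z$ with
$$K=\sum_i(g_i+b_i^\circ\xi_i)(g_i+2b_i^\circ\xi_i).$$
Moreover
$$\operatorname{Var}K=\sum_i\big(9g_i^2(b_i^\circ)^2+8(b_i^\circ)^4\big)\le9\|b^\circ\|_\infty^2s^2 .$$
By (10) and (14), the distribution function of $Z/s$ is within $C\delta$ of $\Phi$. The first relation in (15) then gives $|M-M_0|\le Cq^{3/2}\delta s$. Part (a) follows from (15), because $|\Phi(z(1+u)+v)-\Phi(z)|\le C(|u|+|v|)$ for all $z$ and $|u|\le\frac12$. □

The proof shows where the excess in $s_{\rm lin}$ comes from. The filter factors depend on the squares $y_i^2$, so $T$ contains a quadratic form in the noise. Its coefficients $b_i^\circ$ are individually small, but together they can carry all of the variance, and the squared gradient counts that part twice.

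### 3.3. An interval for $x^T\beta$

Now let $\mu=X\beta$. In the original coordinates,
$$T-x^T\beta=\sigma\ell^T\xi-x^T\mathcal R(X^TX)\beta, \tag{16}$$
where $\ell^T\xi$ is formed in the singular vector basis. The first term is not centred, since $\ell$ depends on $\xi$. The required correction is, by Lemma 1,
$$d=\operatorname{div}\ell=2\sum_ic_i\|P^Te_i\|^2R_iy_i .$$
Let $\Delta_*$ be defined as in (8), with $\|\ell\|$ in place of $\|\nabla T\|$.

**Theorem 5.** *Assume (1) with $\mu=X\beta$, and suppose that $\mathbb P(\Delta_*\le\delta)\ge\delta$ for some $\delta>0$. Then, for all real $z$,*
$$\Big|\mathbb P\Big(T-\sigma^2d-x^T\big(I-\mathcal R(X^TX)\big)\beta\le z\sigma\|\ell\|\Big)-\Phi(z)\Big|\le C\sqrt\delta .$$
*In particular, if $\|\beta\|\le L$ and $z\ge0$, the interval*
$$T-\sigma^2d\ \pm\ \big(z\sigma\|\ell\|+L\,\|\mathcal R(X^TX)x\|\big)$$
*contains $x^T\beta$ with probability at least $2\Phi(z)-1-C\sqrt\delta$.*

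**Proof.** We may assume that $\delta$ is small, and we obtain (9) as before. Apply Lemma 3 to $\ell$ with $A=C\Gamma_0$, and put $h=\tilde\zeta(\ell-\ell^\circ)$. Then
$$\|h\|_{L^q}\le C\sqrt q\,\Gamma_0,\qquad \|h'\|_{L^q}\le\|\tilde\zeta\ell'\|_{L^q}+\frac A\delta\|\nabla\tilde\zeta\|_{L^q}\le C\Gamma_0 .$$
Outside an event of probability $C\delta^2$ we have $\tilde\zeta=1$ and $\|\ell\|=\|\ell^\circ\|+O(\sqrt q\,\Gamma_0)$. The argument for (14) now gives $\Gamma_0\le C\delta\|\ell^\circ\|$.

Almost everywhere on $\{\tilde\zeta=1\}$ the gradient of $\tilde\zeta$ vanishes, so there
$$\ell^T\xi-d=(\ell^\circ)^T\xi+(\xi^Th-\operatorname{div}h).$$
The first term on the right is exactly normal, with variance $\|\ell^\circ\|^2$. By (G3), the second exceeds $\sqrt\delta\,\|\ell^\circ\|$ in absolute value with probability at most $Cq\delta\le C\sqrt\delta$. Together with (16), this proves the first assertion. The second follows from the Cauchy–Schwarz inequality. □

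### 3.4. A normwise bound for every noise level

Theorems 4 and 5 are informative when $\tau$ is large compared with $\sigma$. We now drop that condition. Let $f=F_k$ and $t_i=1$, or $f=H_k$ and $t_i=1/\lambda_i$. With $D=\operatorname{diag}(\sqrt{t_i})$, define
$$J_0=D\Pi,\qquad J_1=D\operatorname{diag}(a),\qquad J_2=2D\Pi\operatorname{diag}(R).$$
By (5), $f'=J_1+J_2$. The matrix $J_0$ is the derivative obtained when the GK bases are treated as fixed. Its Frobenius norm is $\sqrt k$ for $F_k$ and $\|B_k^{-1}\|_F$ for $H_k$.

The filter can change very quickly near the hyperplanes $y_j=0$, so we damp the derivatives there. Put
$$\omega_j=\min(|y_j|,1),\qquad \nu_j=\omega_j/|y_j|,\qquad A_j=\omega_j^2a_j^2,\qquad G=J_0^TJ_0,$$
and
$$Q^2=\operatorname{tr}G+\sum_jA_j(t_j+G_{jj}).$$
The function $Q$ is even in each $y_j$. We shall use repeatedly that $\omega_j^2R_j^2\le2+2A_j$, that $\sum_l\Pi_{jl}^2\le1$, and that $G_{jj}=\sum_lt_l\Pi_{jl}^2$.

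**Lemma 6.** *Almost everywhere, $\|\omega\circ\nabla\log Q\|\le C$.*

**Proof.** We first show that there is a number $\kappa\ge0$, depending on $y$, with
$$\big|\sqrt{G_{jj}}-\kappa|R_jy_j|\big|\le\sqrt{t_j}\quad\text{for all }j. \tag{17}$$
For $F_k$ take $\kappa=0$. For $H_k$ we have $\sqrt{G_{jj}}=\|B_k^{-1}U^Te_j\|$, and (3) gives
$$\sqrt{\lambda_j}\,B_k^{-1}U^Te_j=V_k^Te_j+\gamma_k(v_{k+1}^Te_j)\,B_k^{-1}e_k .$$
Here $\|V_k^Te_j\|\le1$, and $v_{k+1}^Te_j$ is proportional to $\sqrt{\lambda_j}R_jy_j$. This proves (17).

Next we claim that
$$\Sigma:=\sum_{j,l}A_j\Pi_{jl}^2\nu_l^2G_{ll}\le14Q^2. \tag{18}$$
If $\omega_j|R_j|\le\omega_l|R_l|$, then $A_j\le8+2A_l$, and these pairs contribute at most $8Q^2$. For the other pairs $\nu_l|R_ly_l|\le|R_jy_j|$. Two applications of (17) then give
$$\nu_l\sqrt{G_{ll}}\le\sqrt{t_l}+\sqrt{t_j}+\sqrt{G_{jj}},$$
so they contribute at most $3\sum_jA_j(t_j+2G_{jj})\le6Q^2$.

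By Lemma 1, with $E_l=e_le_l^T$,
$$y_l\partial_l\Pi=E_l\Pi+\Pi E_l-2\Pi E_l\Pi,\qquad \partial_la_j=2\Pi_{jl}R_l/y_j .$$
Hence
$$y_l\partial_lG_{jj}=2t_l\Pi_{jl}^2+2G_{jj}\mathbf 1_{\{j=l\}}-4G_{jl}\Pi_{jl}. \tag{19}$$
The vector $\omega\circ\nabla Q^2$ is a sum of four parts.

1. From $\operatorname{tr}G$ we get the components $\pm2\nu_l(t_l\Pi_{ll}-G_{ll})$. Their absolute values sum to at most $4Q^2$.
2. From the factors $\omega_j^2$ we get components whose absolute values sum to at most $2Q^2$.
3. From the factors $a_j^2$ we get, by Cauchy–Schwarz, a vector with squared norm at most
$$16Q^2\sum_l\omega_l^2R_l^2\sum_j(t_j+G_{jj})\nu_j^2\Pi_{jl}^2\le16Q^2(4Q^2+2\Sigma).$$
4. From the factors $G_{jj}$, the first two terms of (19) contribute at most $4Q^2$. Since $|G_{jl}|\le\sqrt{G_{jj}G_{ll}}$, the third contributes a vector of norm at most $4Q\sqrt\Sigma$.

By (18), $\|\omega\circ\nabla Q^2\|\le CQ^2$. □

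**Theorem 7.** *Let $y$ and $\bar y$ be independent observations from (1), and let $f$ be $F_k$ or $H_k$. With $J_0,J_1,J_2$ evaluated at $y$, for all $z\ge1$,*
$$\mathbb P\Big(\|f(\bar y)-f(y)\|>z\sigma\big(\|J_0\|_F+\|J_1\|_F+\|J_2\|_F\big)\Big)\le Cz^{-c_0}.$$
*For $f=F_k$ the sum of the three norms may be replaced by $\|J^F\|_F+\sqrt k$.*

**Proof.** Let $y^{(l)}$ be $y$ with the sign of $y_l$ reversed. Appendix B shows that every bounded $h$ that is locally Lipschitz along almost every coordinate line satisfies
$$\operatorname{Var}h\le C\,\mathbb E\sum_l\Big(\omega_l^2|\partial_lh|^2+|h(y)-h(y^{(l)})|^2\mathbf 1_{\{|y_l|\le2\}}\Big). \tag{20}$$
Let $Q_0$ be a median of $Q$, and put $W=\log(Q/Q_0)$. Apply (20) to $h_u=\min(1,(W-u)_+)$, which is even in each coordinate. By Lemma 6,
$$\mathbb P(W\le u)\,\mathbb P(W\ge u+1)\le C\,\mathbb P(u<W<u+1).$$
Thus each tail of $W$ decreases by a fixed factor per unit step, and
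$$\mathbb P(|W|>u)\le Ce^{-c_0u},\qquad u\ge0. \tag{21}$$

By (5), $\sum_l\omega_l^2\|\partial_lf\|^2\le16Q^2$. Since $a$ is even in each coordinate, we also have
$$\|f(y)-f(y^{(l)})\|^2=4t_la_l^2y_l^2\le16t_lA_l\qquad\text{when }|y_l|\le2 .$$
Put $\zeta=1-h_u$ and $L=Q_0e^{2u}$. Apply (20) to $\zeta\exp(\mathrm iv^Tf)$, and average over $v\sim N(0,L^{-2}I)$. As $Q\le Q_0e^{u+1}$ where $\zeta>0$, the result is
$$\mathbb E\zeta^2-\mathbb E\Big[\zeta(y)\zeta(\bar y)\,e^{-\|f(y)-f(\bar y)\|^2/(2L^2)}\Big]\le C\,\mathbb P(W>u)+Ce^{-2u}.$$
With (21), this shows that $\|f(y)-f(\bar y)\|\le L\le e^{3u}Q(y)$ outside an event of probability $Ce^{-c_0u}$. The first assertion follows, since $Q\le C(\|J_0\|_F+\|J_1\|_F+\|J_2\|_F)$.

For $F_k$, formula (5) gives
$$\|J^F\|_F^2=\|a\|^2+4k-4\sum_j\Pi_{jj}a_j\ge\big(\|a\|-2\sqrt k\big)^2 .$$
Hence $\|J_1\|_F\le\|J^F\|_F+2\sqrt k$. Also $\|J_2\|_F\le2\sqrt k+2\|J_1\|_F$, which proves the second assertion. □

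Unlike the first order estimate in [3], this bound has no remainder that must be neglected. It holds however large $\sigma$ is.

## 4. Examples

In all three examples $\sigma=1$ and $X$ is diagonal.

**Many components.** Let $\sqrt{\lambda_i}=\sin\phi_i$, where $\phi_i=(2i-1)\pi/(4n)$ for $i=1,\dots,n$. Let $\mu_i=\pm\mu_0$ with $\mu_0\ge0$ fixed, and let $n\to\infty$ with $k\log n=o(n)$. We show that, uniformly in $x$, both $\Delta$ and $\Delta_*$ are $O(\sqrt{k/n})$ with probability tending to one. The estimates below hold with such probability, and their constants depend only on $\mu_0$.

The polynomials of degree at most $2k$ in $\lambda=\sin^2\phi$ are spanned by the functions $\cos2j\phi$, $j\le2k$, which are orthogonal on the nodes. Identify such a polynomial $w$ with its vector of values. Then $\max_{[0,1]}|w|\le C\sqrt{k/n}\,\|w\|$, and the subexponential matrix Bernstein inequality [24] gives, uniformly in $w$,
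$$\|w\circ y\|^2=(1+\mu_0^2+o(1))\|w\|^2. \tag{22}$$
Put $\pi_i=\min(1,k^2\lambda_i)$. Markov's inequality for polynomials yields
$$|w_i|\le C\sqrt{k/n}\;\pi_i\|w\|,\qquad w\in\mathcal W. \tag{23}$$

If all $y_i^2$ were equal, the residual polynomial would be
$$\bar R=\frac{\sin(2k+1)\phi}{(2k+1)\sin\phi}.$$
It satisfies $\|\bar R\|^2=n/(2k+1)$, and $1-\bar R_i$ lies between two positive multiples of $\pi_i$. Since $R$ minimizes $\|R\circ y\|$, (22) gives $\|R-\bar R\|^2=\|R\|^2-\|\bar R\|^2=o(n/k)$. By (23), $a_i=(1+o(1))(1-\bar R_i)$.

It follows that $\Lambda$ and $\|P\|$ are bounded, and that $\|P^Te_i\|\le C\sqrt{k/n}\,a_i$. Only $O(n/k)$ indices have $\pi_i<1$, and the corresponding rows of $\operatorname{diag}(a)^{-1}U$ have squared norms $O(y_i^2k/n)$. That matrix is therefore bounded, so $\|U^Tc\|\le C\|\ell\|$. Altogether
$$\eta\le C\sqrt{k/n},\qquad \Gamma\le C\sqrt{k/n}\,\|\ell\| .$$

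It remains to bound $\|\nabla T\|$ from below. The vector $\ell$ differs by $o(\|\ell\|)$ from the non-random vector $\bar\ell=c\circ(1-\bar R)$. The projection of $\bar\ell\circ\xi$ on the polynomials of degree at most $2k$ has mean square $O(k/n)\|\bar\ell\|^2$. Since $b$ is such a polynomial,
$$|\bar\ell^T(b\circ y)|\le(\mu_0+o(1))\|\bar\ell\|\,\|b\| .$$
By (22), the angle between $\ell$ and $\pm b\circ y$ stays away from zero. Hence $\|\ell\|\le C\|\nabla T\|$, which proves the claim.

The error in Theorem 4 is thus $O(\sqrt{k/n}\,\log^{3/2}(n/k))$ for every $x$. Note that $\|\xi\|$ is of order $\sqrt n$, so the noise is not small compared with $\mu$.

**The factor two.** Let $k=1$ and $x=e_1$, and let $X=\operatorname{diag}(1,\frac13,\dots,\frac13)$ have order $n+1$. Take $\mu=\sqrt{n/27}\,e_1$. Then
$$T=y_1\,\frac{y_1^2+\chi/9}{y_1^2+\chi/81},\qquad \chi=\sum_{i>1}y_i^2 .$$
As $n\to\infty$ we have $\chi/n\to1$, and in probability
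$$\partial_1T\to0,\qquad \sqrt n\,\partial T/\partial\chi\to1/\sqrt{12}.$$
Since $\operatorname{Var}\chi=2n$, the limiting distribution of $T-M$ is $N(0,\frac16)$. On the other hand, $s_{\rm lin}^2\to\frac13$ and $s_{\rm cor}^2\to\frac16$. Here $P=(\lambda_i)/\|XX^Ty\|$, which gives $\Delta=O(n^{-1/2})$. So the upper limit $\sqrt2$ for $\theta$ cannot be lowered. The nominal 95% interval based on (2) has limiting coverage 99.4%.

**A large $\tau$ is not enough.** Let $k=1$, $x=e_1$, $X=\operatorname{diag}(1,\epsilon)$ and $\mu=(\mu_1,\mu_1/\epsilon)^T$. As $\epsilon\to0$,
$$T\to y_1+\mu_1^2/y_1=2\mu_1+\xi_1^2/y_1 .$$
Now let $\mu_1\to\infty$, so that $\tau\ge|y_1|\to\infty$. Then $(T-M)/s_{\rm lin}$ tends in distribution to $(\xi_1^2-M_1)/(2|\xi_1|)$, where $M_1\approx0.455$ is the median of $\xi_1^2$. The nominal 95% interval has limiting coverage of about 91%. Thus the second term in (8) cannot be omitted.

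## Appendix A. Proof of Lemma 3

We may take $A=1$. Apply the first inequality in (G1) to $\zeta\exp(\mathrm iv^Tf)$, and average over $v\sim N(0,I/16)$. With $\bar y$ an independent copy of $y$, we get
$$\mathbb E\Big[\zeta(y)\zeta(\bar y)e^{-\|f(y)-f(\bar y)\|^2/32}\Big]\ge\mathbb E\zeta^2-\mathbb E\|\nabla\zeta\|^2-\tfrac1{16}\ge0.9 .$$
Hence there is a point $y^\circ$ with $\zeta(y^\circ)>0$ and $\mathbb E[\zeta e^{-\|f-f^\circ\|^2/32}]\ge0.9$. The function
$$h=\zeta\min\big(\|f-f^\circ\|,1/\delta\big)$$
therefore satisfies $\mathbb P(h\le8)\ge0.9-e^{-2}>\frac12$. Also $\|\nabla h\|\le\|\nabla\zeta\|/\delta+\zeta\|f'\|_F$, so $\|\nabla h\|_{L^q}\le C$. By (G1) and Chebyshev's inequality $\mathbb Eh\le C$, and then $\|h\|_{L^q}\le C\sqrt q$.

Let $\psi(u)=\min(1,(2-2u)_+)$ and $\tilde\zeta=\zeta\,\psi(\delta\|f-f^\circ\|)$. Then $\tilde\zeta\|f-f^\circ\|\le h$, and $\|f-f^\circ\|\le1/\delta$ where $\tilde\zeta>0$. Finally,
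$$\|\nabla\tilde\zeta\|\le\|\nabla\zeta\|+2\delta\zeta\|f'\|_F,\qquad \mathbb P(\tilde\zeta<1)\le\mathbb P(\zeta<1)+(C\delta\sqrt q)^q\le C\delta^2 ,$$
so $\tilde\zeta$ is a cut-off. □

## Appendix B. Proof of inequality (20)

By the Efron–Stein inequality [15] it suffices to treat one variable $y\sim N(\mu,1)$. We may assume $\mu\ge0$. Let $\varphi$ be the density of $y$, and let $\mathcal E$ be the expectation on the right of (20). Note that $\varphi(-u)\le\varphi(u)$ for $u\ge0$.

Define a continuous function $\tilde h$ by $\tilde h=h$ outside $[-2,1]$, by $\tilde h=h(1)$ on $[-1,1]$, and by
$$\tilde h(u)=h(u)+(2+u)\big(h(-u)-h(u)\big),\qquad -2\le u\le-1 .$$
On the last interval $|\tilde h'(u)|\le|h'(u)|+|h'(-u)|+|h(u)-h(-u)|$. Hence (G1) gives $\operatorname{Var}\tilde h\le C\mathcal E$.

For $0\le u\le1$ we have $\int_0^u\varphi\le\sqrt e\,u\varphi(u)$. Integration by parts and Cauchy–Schwarz then give the Hardy inequality
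$$\int_0^1|h-h(1)|^2\varphi\,du\le4e\int_0^1u^2|h'|^2\varphi\,du .$$
On $[-1,0]$ we use $|h(u)-h(1)|\le|h(u)-h(-u)|+|h(-u)-h(1)|$, and on $[-2,-1]$ we use $|h-\tilde h|\le|h(u)-h(-u)|$. Thus $\mathbb E|h-\tilde h|^2\le C\mathcal E$, and (20) follows. □
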